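\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\m}{\bm{m}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\eb}{\bar{\bm{e}}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

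\begin{document}

\title{\LARGE\bf Basins of Attraction of Self-Attention Dynamics\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-attention dynamics of a transformer can have exponentially many stable equilibria, and in general it is not a gradient flow. We determine which equilibrium is reached by $n$ uniformly random tokens in large dimension $d$. The query and key matrices are arbitrary, the value matrix is symmetric with a positive principal eigenvalue, and all three have bounded norm. For $d\le n\le e^{cd}$, with probability tending to one, all tokens converge to consensus at a principal eigenvector. For a class of weights that includes non-commuting ones, there is a sharp transition at a context length exponential in $d$, beyond which the tokens split into two antipodal halves. The critical exponent is given by the blow-up time of a matrix Riccati equation. Under a further spectral condition, the same time gives the leading exponent, of order $d^2$, of the total volume of all basins other than that of consensus.
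\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} passes a collection of vectors, the tokens, through many layers of self-attention. If depth is regarded as a continuous time and the weights are shared between layers, the tokens become a multiagent system on a sphere \cite{glpr,overview}. The system is specified by the query, key and value matrices $Q$, $K$ and $V$, and its attractors are the possible outputs of a very deep model.

When the three matrices are positive multiples of the identity and $d\geq3$, almost every initial condition converges to consensus \cite{markdahl,criscitiello,glpr}. Altafini \cite{altafini} showed that this picture breaks down for a general symmetric $V$. Consensus at the principal eigenvector is still stable, as it is for the Oja flow \cite{oja} and its multiagent version, but it can coexist with many stable bipartite and clustering equilibria. His analysis of self-attention is local, and he singles out the computation of the basins of attraction as a difficult problem. His simulations find stable bipartite equilibria only along the two extreme eigenvectors of $V$. Later simulations in discrete time suggest that their basins are very small \cite{altafini-dt}.

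The available global results do not decide between these attractors. Those of \cite{glpr,abella} for general $Q$ and $K$ assume either $V=I$ and tokens in a hemisphere, or a causal mask. Kuehn and Yoon \cite{kuehn} treat the gradient case $Q^TK=V$, for tokens that start in a one-sided cone around the principal eigenvector, or for two tokens and $V$ negative definite. In the mean-field limit, convergence to one cluster is known at high temperature for initial densities with nonzero mean \cite{chen}. At low temperature, tokens first approach the top eigenspace of $VK^TQ$ \cite{bruno2,alcalde}, and their final alignment with an eigenspace of $V$ is conjectured in \cite{alcalde}. For unrestricted weights the dynamics need not converge at all \cite{mireles}.

In this paper we study the basins when $d$ is large and the weights have bounded norm. We find that the outcome is decided by a race between two instabilities. The mean of $n$ random tokens has size $n^{-1/2}$ and grows at the rate $\lambda_1$, the principal eigenvalue of $V$. It needs a time of about $\log n/(2\lambda_1)$ to become macroscopic. The covariance of the tokens evolves on the time scale $d$ according to a Riccati equation, and it may become macroscopic at a time $\tau_*d$. If the mean arrives first, the tokens reach consensus. If the covariance arrives first, along the eigenvector of $V$ that is dominant in modulus, and the balanced bipartite equilibrium on that axis is stable, the tokens split. The transition is at
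\[
\log n=2\lambda_1\tau_*d .
\]

We prove three theorems. Theorem~\ref{thm:oja} gives a region, described without reference to $n$ or $d$, from which almost every trajectory reaches consensus. Theorem~\ref{thm:main} establishes the transition. Its consensus half holds for arbitrary $Q$ and $K$ and needs no spectral gap. Theorem~\ref{thm:volume} computes the exponent of the volume of the remaining basins. All three concern the limit $t\to\infty$ of every token of the finite system. For instance, if $Q=K=I$ and $V=\diag(2,1,\ldots,1)$, the transition occurs at $n=(4+o(1))^d$. When $\log d\ll\log n\ll d$, this system has nearly $2^n$ stable bipartite equilibria, whose basins have total volume $2^{-d^2/2+o(d^2)}$.

Several ingredients come from earlier work. The Riccati equation is a normalized form of the covariance equation found by Castin, Ablin, Carrillo and Peyr\'e \cite{castin} for Gaussian tokens in $\mathbb R^d$, for which they also observe blow-up. The amplification of sampling noise near the uniform distribution was studied in fixed dimension, for isotropic weights, by Bruno, Pasqualotto and Agazzi \cite{bruno1}. Our Lyapunov function is the one used in \cite{altafini} for the multiagent Oja flow. We combine it with the {\L}ojasiewicz and center-stable manifold theorems as in \cite{glpr}. The coupling with independent particles \cite{sznitman}, invariant cones and topological shooting are classical tools.

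\paragraph*{Notation} Vectors are in boldface, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $P_{\z}=I-\z\z^T$. The average and the standard deviation over the token index are denoted $\av$ and $\sd$. For $\e=(\e_1,\ldots,\e_n)$ we write $\eb=\av\e_i$ and $\|\e\|_n^2=\av|\e_i|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Derivatives of Lipschitz functions of time are understood almost everywhere.

\section{Model formulation}

Let $d\ge2$ and $B=Q^TK$. The single-head self-attention dynamics of $\x=(\x_1,\ldots,\x_n)\in(\Sph)^n$ is
\begin{equation}\label{eq:sa}
\dot\x_i=f_i(\x)=P_{\x_i}V\m_i,\qquad
\m_i=\sum_{j=1}^nA_{ij}\x_j,\qquad
A_{ij}=\frac{e^{\x_i^TB\x_j}}{\sum_ke^{\x_i^TB\x_k}} .
\end{equation}
We use the following functions of the state.
\begin{itemize}
\item $\m=\av\x_i$ is the mean, and $\h_i=\m_i-\m$ is the correction due to attention. Dropping the $\h_i$ gives the multiagent Oja flow of \cite{altafini}.
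\item $M=\av\x_i\x_i^T$ is the second moment, and $\sigma=\max_{|\bu|=1}\sd(\bu\cdot\x_i)$ is the largest spread in one direction. Thus $\sigma^2=\|M-\m\m^T\|\le\min\{\|M\|,1-|\m|^2\}$.
\item $\eta(\x)=|\m|+\|M\|$ is small when the tokens have no preferred direction.
\end{itemize}
A number $L\geq1$ is fixed throughout, and the following assumption is always in force.

\begin{assumption}\label{as:1}
$V$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\bv_1,\ldots,\bv_d$. Moreover $\|V\|\le L$, $\|B\|\le L$ and $\lambda_1\ge1/L$.
\end{assumption}

Positive constants $c,C$ depend only on $L$. Asymptotic statements refer to a sequence of systems with $d\to\infty$, in which $V$, $B$ and $n$ depend on $d$. The normalized volume on $(\Sph)^n$ is denoted $\Prob$. A \emph{principal consensus} is a state in which all tokens equal the same unit eigenvector of $\lambda_1$. We write $\mathcal B$ for the set of initial conditions that converge to a principal consensus.

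\begin{lemma}\label{lem:basic}
For every $\bu$ we have $|\bu\cdot\h_i|\le C\sigma\sd(\bu\cdot\x_j)$. In particular $|\h_i|\le C\sigma^2$. For two states $\x,\x'$, with $\e=\x-\x'$ and $\eta=\eta(\x)+\eta(\x')$, we have $\|f(\x)-f(\x')\|_n\le C\|\e\|_n$ and
\begin{align}
\big|\av\big(f_i(\x)-f_i(\x')\big)-V\eb\big|&\le C\eta\|\e\|_n,\label{eq:mean}\\
\langle\e,f(\x)-f(\x')\rangle_n&\le\eb^TV\eb+C\eta\|\e\|_n^2.\label{eq:energy}
\end{align}
The same bounds hold for $Df(\x)\e$ when $\e$ is tangent at $\x$.
\end{lemma}

\begin{proof}
Extend $f$ by \eqref{eq:sa} to the product of the unit balls. For $\theta\in[0,1]$, the probability weights proportional to $e^{\theta\x_i^TB\x_j}$ are at most $e^{2L}/n$. Variances under these weights are therefore at most $e^{2L}$ times the unweighted ones. The $\theta$-derivative of the weighted mean of $\bu\cdot\x_j$ is the weighted covariance of $\bu\cdot\x_j$ and $\x_i^TB\x_j$. Integrating it gives the first claim.

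The derivative of $\m_i$ in a direction $\e$ is
\[
\sum_jA_{ij}\e_j+\sum_jA_{ij}(\x_j-\m_i)\,\e_i^TB\x_j+\sum_jA_{ij}(\x_j-\m_i)\,\x_i^TB\e_j .
\]
The second sum has length at most $C\sigma^2|\e_i|$. The third has length at most $C\sigma(\av_j(\x_i^TB\e_j)^2)^{1/2}$, whose root mean square over $i$ is at most $C\|M\|\|\e\|_n$.

For the first sum, let $H=[\x_i^TB\x_j]$ and let $\Pi$ be the matrix with all entries $1/n$. Then $\|H\|\le Ln\|M\|$. Since $H_{ij}$ is an inner product of vectors of lengths at most $1$ and $L$, entrywise multiplication by $H$ increases operator norms by a factor at most $L$. Expanding the exponential gives $\|[e^{H_{ij}}/n]-\Pi\|\le e^L\|M\|$. The row sums of $[e^{H_{ij}}/n]$ are $1+O(\eta(\x))$ and at least $e^{-L}$, so $\|A-\Pi\|\le C\eta(\x)$.

Differentiating $P_{\x_i}$ contributes at most $C|\m_i||\e_i|\le C\eta(\x)|\e_i|$. Altogether,
\[
\big\|Df(\x)\e-(P_{\x_i}V\eb)_i\big\|_n\le C\eta(\x)\|\e\|_n .
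\]
Integrate along the segment from $\x'$ to $\x$, on which the convex function $\eta(\cdot)$ is at most $\eta$. The Lipschitz bound follows, and so does \eqref{eq:mean}, because $\av P_{\x_i}=I-M$. A point $\z$ of the segment satisfies $|\z_i\cdot\e_i|\le|\e_i|^2/2$. Hence $\av\e_i^TP_{\z_i}V\eb$ differs from $\eb^TV\eb$ by at most $L|\eb|\|\e\|_n^2$. As $|\eb|\le\eta$, this gives \eqref{eq:energy}. The tangent case is the limit $\x'\to\x$.
\end{proof}

\section{Multiagent Oja regime}

Let $q(\z)=\z^TV\z/|\z|^2$ be the Rayleigh quotient. Our first theorem says that self-attention has the same limit as the multiagent Oja flow as soon as the mean dominates the covariance. The mean itself may be arbitrarily small, and the tokens need not lie in a hemisphere.

\begin{theorem}\label{thm:oja}
There is $\delta=\delta(L)>0$ with the following property, for all $n$ and $d$. Apart from a null set of initial conditions, every trajectory of \eqref{eq:sa} that meets the set
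\[
\big\{\m\ne0,\quad q(\m)\ge1/(5L),\quad\sigma^2\le\delta|\m|\big\}
\]
converges to a principal consensus.
\end{theorem}

The next lemma shows that a perturbation lowers the Rayleigh quotient only to second order. It takes the place of a spectral gap.

\begin{lemma}\label{lem:ray}
Suppose $\dot\z=(V-\gamma(t)I)\z+\bm r$, with $\z\neq0$ and $|\bm r|\le\omega|\z|$. Then
\[
\ddt q(\z)\ge-\omega^2/2,\qquad\big|\ddt\log|\z|-q(\z)+\gamma\big|\le\omega .
\]
\end{lemma}

\begin{proof}
With $\bm p=(V-qI)\z/|\z|$ we have $\dot q=2|\bm p|^2+2\bm p\cdot\bm r/|\z|\ge-\omega^2/2$. The second bound is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oja}]
Let $W=\m^TV\m$ and $q=q(\m)$. We choose a small $\delta_1=\delta_1(L)$ in Steps 2 and 3, and then $\delta$ in terms of $\delta_1$.

\emph{Step 1: growth of the mean.} Averaging \eqref{eq:sa} and using Lemma~\ref{lem:basic},
\[
\dot\m=(V-WI)\m+O(\sigma^2).
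\]
For a unit vector $\bu$ we also have $\bu\cdot\dot\x_i=\bu^TV\m-(\x_i^TV\m)(\bu\cdot\x_i)+O(\sigma^2)$. Taking standard deviations gives $\dot\sigma\le C\sigma(\sigma+|\m|)$.

Start in the given set at time $0$, and consider the initial interval on which
\[
1-|\m|^2>\delta_1,\qquad q\ge1/(10L),\qquad\sigma^2\le\sqrt\delta\,|\m| .
\]
For small $\delta$, Lemma~\ref{lem:ray} gives $\ddt\log|\m|\ge q(1-|\m|^2)-C\sqrt\delta\ge\kappa:=\delta_1/(20L)$. Since $\sigma+|\m|\le2|\m|^{1/2}$ and $|\m|\leq1$, we get $\int(\sigma+|\m|)\,\mathrm dt\le4/\kappa$. Hence $\sigma^2/|\m|\le e^{C/\kappa}\delta e^{-\kappa t}$, and $q$ decreases by at most $Ce^{C/\kappa}\delta^2/\kappa$. For small $\delta$ the last two conditions thus persist. In finite time the trajectory satisfies $1-|\m|^2\le\delta_1$ and $W\ge1/(20L)$.

\emph{Step 2: $W$ is a Lyapunov function.} Suppose $1-|\m|^2\le\sqrt{\delta_1}$ and $W\ge1/(20L)$. The gradient of $W/2$ for $\langle\cdot,\cdot\rangle_n$ is $(P_{\x_i}V\m)_i$. Let $D$ be its squared norm, and put
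\[
\z=\m/|\m|,\qquad\bu=V\m/|V\m|,\qquad\w=P_{\z}V\z,\qquad\rho^2=\av|P_{\z}\x_i|^2 .
\]
We have $\av|P_{\bu}\x_i|^2=D/|V\m|^2\le CD$. Averaging the $P_{\bu}\x_i$ gives $|P_{\bu}\z|\le C\sqrt D$. Since $\|P_{\bu}-P_{\z}\|=|P_{\bu}\z|=|P_{\z}\bu|$, it follows that $\rho+|\w|\le C\sqrt D$.

Lemma~\ref{lem:basic} gives $|\z\cdot\h_i|\le C\sigma^2$ and $|P_{\z}\h_i|\le C\sigma\rho$. Splitting $\h_i$ into these two components yields
\begin{equation}\label{eq:angle}
\|f-\nabla W/2\|_n=\|(P_{\x_i}V\h_i)_i\|_n\le C\sigma\sqrt D .
\end{equation}
Thus $\dot W\ge D$ if $\delta_1$ is small. Next,
\[
\tfrac12\ddt|\m|^2=|\m|^2\big(q\rho^2-\av(\x_i\cdot\z)(\x_i\cdot\w)\big)+|\m|\av(P_{\x_i}\z)\cdot(P_{\x_i}V\h_i).
\]
The first average is a covariance, because $\m\cdot\w=0$, so its modulus is at most $\sigma\rho|\w|$. The right-hand side is therefore at least $c\rho^2-C\sigma\rho\sqrt D\ge-C\sigma^2D$. Hence
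\[
\ddt(1-|\m|^2)\le C(1-|\m|^2)\dot W .
\]
As $W\le L$, we obtain $1-|\m|^2\le C\delta_1<\sqrt{\delta_1}$ at all later times.

\emph{Step 3: the limit.} By \eqref{eq:angle}, $\dot W\ge c\|\nabla W\|_n\|\dot\x\|_n$, and $\dot W=0$ only at equilibria. A precompact trajectory with these properties, for an analytic $W$, converges to a point \cite{absil}. At the limit $D=0$, so $\x_i=\varsigma_i\z$ with $\varsigma_i=\pm1$, where $V\z=\lambda\z$ and $\lambda\ge1/(20L)$. The fraction $p$ of negative signs is at most $C\delta_1$.

Take an eigenvector of $V$ orthogonal to $\z$, with eigenvalue $\mu$. On perturbations of the tokens along it, the Jacobian acts as $\mu A-\diag(\gamma_i)$, where $\gamma_i=\lambda\varsigma_i\sum_jA_{ij}\varsigma_j$. If $p=0$ and $\lambda<\lambda_1$, the choice $\mu=\lambda_1$ gives the eigenvalue $\lambda_1-\lambda>0$.

If $p>0$, then $1/n\le p$. A token with $\varsigma_i=-1$ has diagonal entry $\mu A_{ii}-\gamma_i\ge\lambda-Cp>0$. The scores $\varsigma_i\varsigma_j\z^TB\z$ are symmetric, so the matrix is diagonally similar to a symmetric one and has a positive eigenvalue.

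The limit is thus a principal consensus or is linearly unstable. The initial conditions that converge to linearly unstable equilibria form a null set, by the center-stable manifold theorem for the time-one map \cite{lee}.
\end{proof}

\section{Covariance flow}

We now turn to the competing instability. Consider the matrix equation
\begin{equation}\label{eq:ric}
\frac{\mathrm dS}{\mathrm d\tau}=VSB^TS+SBSV-2\chi S,\qquad\chi=\frac1d\tr(VSB^TS),\qquad S(0)=I .
\end{equation}
Its solution is $S=GG^T$, where $\mathrm dG/\mathrm d\tau=(VSB^T-\chi I)G$ and $G(0)=I$. Also $\tr S=d$, so the solution exists for all $\tau$, and $|\chi|\le L^2\|S\|$. Blow-up can occur only in the limit $d\to\infty$.

\subsection{Blow-up time}

\begin{definition}
A time $\tau=\tau(d)\geq0$ is \emph{regular} if $\tau$ and $\max_{[0,\tau]}\|S\|$ stay bounded as $d\to\infty$. We say that $S$ \emph{blows up along} a unit vector $\bv$ \emph{at time} $\tau_*=\tau_*(d)$ if, for every fixed $\varepsilon>0$,
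\begin{enumerate}
\item $\max\{\tau_*-\varepsilon,0\}$ is regular;
\item there is a regular $\tau\le\tau_*$ with $\|P_{\bv}S(\tau)P_{\bv}\|\le\varepsilon\,\bv^TS(\tau)\bv$ for all large $d$.
\end{enumerate}
\end{definition}

The results on bipartite consensus need a second assumption.

\begin{assumption}\label{as:2}
For some $p\in\{1,d\}$, writing $\lambda=\lambda_p$, $\bv=\bv_p$ and $b=\bv^TB\bv$, we have for all $k\ne p$
\[
|\lambda|\ge|\lambda_k|+1/L,\qquad\lambda\tanh b\ge\max\{\lambda_k,0\}+1/L .
\]
\end{assumption}

It implies $\lambda b\ge1/L$ and $|b|\geq|\tanh b|\ge L^{-2}$. When half of the tokens are at $\bv$ and half at $-\bv$, the tangential eigenvalues of the Jacobian belong to $\{0,\lambda_k,\lambda_k\tanh b:k\neq p\}-\lambda\tanh b$; see \cite{altafini} or \eqref{eq:jac} below. So the assumption says that $\lambda$ is dominant in modulus and that this equilibrium is stable, both with a margin.

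\begin{proposition}\label{prop:ric}
The time $1/(5L^2)$ is always regular. Under Assumption~\ref{as:2}, $S$ blows up along $\bv$ in each of the following cases.
\begin{enumerate}
\item $B\bv_k=b_k\bv_k$ for all $k$, and the products $\rho_k=\lambda_kb_k$ satisfy $\rho_p\ge\rho_k+1/L$ for $k\ne p$. In this case
\begin{equation}\label{eq:tau}
\tau_*=\frac1{2d}\sum_{k\ne p}\frac1{\rho_k}\log\frac{\rho_p}{\rho_p-\rho_k},
\end{equation}
where a term with $\rho_k=0$ is read as $1/\rho_p$.
\item For every unit vector $\z$, $\lambda\,\z^TB\z\ge2\lambda'\|B\|+1/L$, where $\lambda'=\max_{k\ne p}|\lambda_k|$. Here $B$ need not be symmetric or commute with $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
From $\mathrm d\|S\|/\mathrm d\tau\le4L^2\|S\|^2$ we get $\|S\|\le5$ up to time $1/(5L^2)$.

In case 1, differentiation shows that $S$ is diagonal in the basis $(\bv_k)$, with the parametrization
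\[
S_k=\frac1{Z(u)(1-\rho_ku)},\qquad Z(u)=\frac1d\sum_k\frac1{1-\rho_ku},\qquad\tau(u)=\frac12\int_0^uZ .
\]
Fix a small $\varepsilon$ and let $u\le(1-\varepsilon)/\rho_p$. For large $d$, both $Z$ and the numbers $1-\rho_ku$ with $k\ne p$ lie in $[c,C]$. Hence $\|S\|\le C/\varepsilon$. At the endpoint $S_k/S_p\le C\varepsilon$ for $k\neq p$. The term $k=p$ contributes $o(1)$ to $\tau(u)$, so at the endpoint $c\varepsilon\le\tau_*-\tau(u)\le C\varepsilon$. Both conditions of the definition follow.

In case 2, put $s=\bv^TS\bv$ and $r=\|P_{\bv}SP_{\bv}\|$. Then $\|S\|\le s+r$, and $|S\bu|^2\le(s+r)r|\bu|^2$ for $\bu\perp\bv$. Thus
\[
\frac{\mathrm d\log s}{\mathrm d\tau}\ge2\big(2\lambda'\|B\|+1/L\big)s-2\chi,\qquad
\frac{\mathrm d\log r}{\mathrm d\tau}\le2\lambda'\|B\|(s+r)-2\chi .
\]
Let $\vartheta=\int_0^\tau s$. Since $r(0)=s(0)$, we get $r/s\le e^{-2\vartheta/L}$. Equation \eqref{eq:ric} then gives $s\le e^{C\vartheta}$. From $d\le s+(d-1)r$ we obtain $s\ge\frac12e^{2\vartheta/L}$ as long as $\vartheta\le\frac L2\log d$. Define $\tau_*$ by $\vartheta=\frac L2\log d$. Every fixed $\vartheta$ corresponds to a regular time within $Le^{-2\vartheta/L}$ of $\tau_*$, which proves the claim.
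\end{proof}

\subsection{Mean-field dynamics}

Let $\bz$ be uniform on $\Sph$. Define $\y=\Phi_t(\bz)$ by $\Phi_0=\mathrm{id}$ and
\begin{equation}\label{eq:mf}
\dot\y=P_{\y}V\h_t(\y),\qquad\h_t(\z)=\frac{\E[\y\,e^{\z^TB\y}]}{\E[e^{\z^TB\y}]} .
\end{equation}
This is a locally Lipschitz ODE for $\Phi_t\in C(\Sph,\mathbb R^d)$ that preserves $|\Phi_t|=1$. It has a unique global solution, and by uniqueness $\Phi_t$ is odd. Thus $\y$ and $-\y$ have the same law.

Let $\Sigma_t=\E\y\y^T$. By symmetry, the two exponentials in \eqref{eq:mf} can be replaced by $\sinh$ and $\cosh$. Taylor's formula and H\"older's inequality give, for $|\z|\le1$,
\begin{equation}\label{eq:taylor}
\bu\cdot\h_t(\z)=\bu^T\Sigma_tB^T\z+O\big(\|\bu\cdot\y\|_{L^4}\|\z^TB\y\|_{L^4}^3\big).
\end{equation}

\begin{lemma}\label{lem:mf}
If $\tau$ is regular then, uniformly for $t\le\tau d$,
\[
\Delta(t):=\max_{|\bu|=1}\big\|\bu\cdot\big(\y-G(t/d)\bz\big)\big\|_{L^4}=O(1/d).
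\]
In particular $\|d\Sigma_t-S(t/d)\|=o(1)$ and $\|\Sigma_t\|=O(1/d)$.
\end{lemma}

\begin{proof}
Implied constants may depend on the bounds in the definition of regularity. Work on the initial interval where $\Delta\le d^{-1/2}$. There $\|\bu\cdot\y\|_{L^4}=O(d^{-1/2})$ for unit $\bu$, and $\|\Sigma_t-S/d\|=O(d^{-1/2}\Delta)$. By \eqref{eq:taylor},
\[
\dot\y=V\Sigma_tB^T\y-\gamma\y+O(d^{-2}),\qquad\gamma=\y^TV\Sigma_tB^T\y .
\]
The derivative of $\h_t$ is a weighted covariance times $B^T$, and $\h_t(0)=0$. So the vector field in \eqref{eq:mf} has Lipschitz constant $O(1/d)$ on the unit ball, and $\Phi_t$ has Lipschitz constant $O(1)$.

A $1$-Lipschitz function on $\Sph$ differs from its mean by $O(d^{-1/2})$ in $L^8$ \cite{vershynin}. Therefore $\|\gamma-\E\gamma\|_{L^8}=O(d^{-3/2})$ and $\|\bu\cdot\y\|_{L^8}=O(d^{-1/2})$. Since $\Sigma_t$ and $S/d$ have trace one, $|\E\gamma-\chi/d|\le C\|\Sigma_t-S/d\|$.

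Subtracting the equation of $G(t/d)\bz$ now gives $\dot\Delta\le O(\Delta/d+d^{-2})$. Gronwall's inequality yields $\Delta=O(1/d)$, so the interval extends to $\tau d$.
\end{proof}

The next lemma follows the mean-field solution through the blow-up.

\begin{lemma}\label{lem:polar}
Suppose that Assumption~\ref{as:2} holds and that $S$ blows up along $\bv$ at $\tau_*$. Fix $\delta>0$. For large $d$ there are times $t_0\le t_1\le t_2$ such that
\begin{enumerate}
\item $t_0\le\tau_*d$, $t_2-t_0\le\delta d$ and $t_2-t_1=O(1)$;
\item $\|\Sigma_t\|=O(1/d)$ on $[0,t_0]$, $\|\Sigma_t\|\le\delta$ on $[0,t_1]$, and $\int_0^{t_1}\|\Sigma_t\|\,\mathrm dt=O(\log d)$;
\item $\bv^T\Sigma_{t_2}\bv\ge1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\y=\xi\bv+\w$ with $\w\perp\bv$, and set
\[
s=\|\xi\|_{L^2},\quad N=\|\xi\|_{L^4},\quad
R_2=\max_{|\bu|=1}\|\bu\cdot\w\|_{L^2},\quad R=\max_{|\bu|=1}\|\bu\cdot\w\|_{L^4}.
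\]
Let $\varepsilon$ and $s_1$ be small constants. Take $t_0=\tau d$, with $\tau$ as in the second condition for blow-up, and mark values at $t_0$ by a subscript $0$. Since $\tr S=d$, we have $\bv^TS(\tau)\bv\ge1/(2\varepsilon)$ for large $d$. Lemma~\ref{lem:mf} and $\E\zeta_1^4\le3/d^2$ give
\begin{equation}\label{eq:init}
\frac1{3\varepsilon d}\le s_0^2=O(1/d),\qquad N_0\le2s_0,\qquad R_0\le2\sqrt\varepsilon\,s_0 .
\end{equation}
Lemma~\ref{lem:mf} also shows that $|\xi_0|\le2\kappa s_0$ has probability at most $C\kappa+o(1)$, for each fixed $\kappa>0$.

\emph{Step 1: expansions.} Introduce the time $\vartheta=|b|\int_{t_0}^ts^2$. For a constant $C_1=C_1(L)$ chosen below, work on the initial interval where
\begin{equation}\label{eq:boot}
s\le s_1,\qquad N\le C_1s,\qquad R\le C_1\sqrt\varepsilon\,e^{-\vartheta/(2L)}s .
\end{equation}
Put $\theta=R/s+s$. In Steps 1 and 2, constants in $O(\cdot)$ may depend on $L$ and $C_1$, while $c,C$ depend only on $L$.

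For a unit vector $\bu$, let $N_{\bu}=\|\bu\cdot\y\|_{L^4}$. Then \eqref{eq:taylor} reads
\[
\bu\cdot\h_t(\z)=\E[(\bu\cdot\y)\xi]\,\z^TB\bv+\z^TB\,\E[(\bu\cdot\y)\w]+O(N_{\bu}s^3),
\]
and $|\E[(\bu\cdot\y)\w]|\le N_{\bu}R$. Substituting $\z=\y$ gives
\begin{equation}\label{eq:L4}
\big\|\bu\cdot\h_t(\y)-b\,\E[(\bu\cdot\y)\xi]\,\xi\big\|_{L^4}=O(N_{\bu}s^2\theta).
\end{equation}
It also gives the pointwise bounds
\[
|P_{\bv}\h_t(\y)|=O(s^2\theta),\qquad
\gamma:=\y^TV\h_t(\y)=\lambda s^2\xi\,(b\xi+\w^TB\bv)+O(s^2\theta).
\]
In particular $\|\gamma\|_{L^4}=O(s^2\theta)$.

The leading term of $\gamma$ is nonnegative when $|\w|\le c$. When $|\w|>c$, the equation $\dot\w=VP_{\bv}\h_t(\y)-\gamma\w$ gives $\ddt\log|\w|=-\gamma+O(s^2\theta)$. Thus, along every trajectory,
\begin{equation}\label{eq:gamma}
-\gamma\le\ddt\log\max\{|\w|,c\}+O(s^2\theta).
\end{equation}

\emph{Step 2: growth up to $s=s_1$.} Let $\tilde\gamma=\gamma/(|b|s^2)$, and let a prime denote $\mathrm d/\mathrm d\vartheta$. By \eqref{eq:L4}, for unit $\bu\perp\bv$ and with errors measured in $L^4$,
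\begin{align}
\xi'&=(|\lambda|-\tilde\gamma)\xi+O(s\theta),\label{eq:xi}\\
(\bu\cdot\w)'&=\sgn(b)\,s^{-2}\,\E[(V\bu\cdot\w)\xi]\,\xi-\tilde\gamma\,\bu\cdot\w+O(R\theta).\label{eq:w}
\end{align}
The terms containing $\tilde\gamma$ have $L^2$ norms $O(s\theta)$ and $O(R\theta)$. Hence $s'/s=|\lambda|+O(\theta)$. Together with \eqref{eq:boot}, this gives $\int\theta\,\mathrm d\vartheta=O(\omega)$, where $\omega=\sqrt\varepsilon+s_1$. It follows that
\begin{equation}\label{eq:shape}
s=s_0e^{|\lambda|\vartheta+O(\omega)},\qquad\|\xi/s-\xi_0/s_0\|_{L^2}=O(\omega).
\end{equation}
Put $\mu=|\lambda|-1/(2L)\geq1/(2L)$. From \eqref{eq:w}, $R_2'\le(|\lambda|-1/L)R_2+O(R\theta)$, and therefore
\[
R_2\le(2+O(\omega))\sqrt\varepsilon\,s_0e^{\mu\vartheta}.
\]
For small $\omega$, \eqref{eq:gamma} shows that $\exp(-\int\tilde\gamma\,\mathrm d\vartheta)\le C$ pointwise, over every subinterval. Variation of constants in \eqref{eq:xi}, and then in \eqref{eq:w}, gives
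\[
N\le C(1+O(\omega))s,\qquad
R\le CR_0+C\int\big(LR_2N/s+O(R\theta)\big)\,\mathrm d\vartheta\le C(1+O(\omega))\sqrt\varepsilon\,s_0e^{\mu\vartheta}.
\]
Choose $C_1$ large and then $\omega$ small. The last two inequalities of \eqref{eq:boot} are then strict, so they persist up to the time $t_1$ at which $s=s_1$.

By \eqref{eq:init} and \eqref{eq:shape}, $t_1-t_0=\int\mathrm d\vartheta/(|b|s^2)\le C\varepsilon d$, and $\vartheta(t_1)$ is of order $\log d$. In particular $R(t_1)=o(1)$. As $\|\Sigma_t\|\le2s^2$ on $[t_0,t_1]$, item 2 holds if $2s_1^2\le\delta$.

\emph{Step 3: saturation.} For all $t$ we have $|P_{\bv}\h_t|\le CR_2$, so $\dot R_2\le CR_2$. On an interval $[t_1,t_1+T]$ of fixed length, therefore, $R_2=o(1)$. On this interval
\[
\dot\xi=\lambda\psi_t(b\xi)(1-\xi^2)+r_t,\qquad
\psi_t(\alpha)=\frac{\E[\xi\sinh(\alpha\xi)]}{\E\cosh(\alpha\xi)},\qquad\|r_t\|_{L^2}=o(1).
\]
Since $\lambda\xi\psi_t(b\xi)\ge cs^2\xi^2$, we have $s^2\ge s_1^2/2$ throughout, and
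\[
\ddt\xi^2\ge cs_1^2\xi^2(1-\xi^2)-2|r_t| .
\]
By \eqref{eq:shape}, the event $|\xi(t_1)|<\kappa s_1$ has probability at most $C\kappa+O(\omega^2/\kappa^2)+o(1)$. Choose $\kappa$, and then $\varepsilon$ and $s_1$, so that this is below $\delta/3$ and $t_1-t_0\le\delta d/2$.

Outside a further event of probability $o(1)$, we have $\int_{t_1}^{t_1+T}|r_t|\,\mathrm dt=o(1)$. If the constant $T$ is large enough, $\xi(t_1+T)^2\ge1-\delta/3$ outside these two events. Take $t_2=t_1+T$.
\end{proof}

\section{Self-attention dynamics}

\subsection{Selection of the attractor}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let the initial tokens be independent and uniform on $\Sph$, let $n\ge d$, and fix $\varepsilon>0$.
\begin{enumerate}
\item If $\tau$ is regular and $\log n\le2\lambda_1(\tau-\varepsilon)d$, then $\Prob(\mathcal B)\to1$. In particular, for all weights satisfying Assumption~\ref{as:1}, this holds when $\log n\le d/(3L^3)$.
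\item Suppose that Assumption~\ref{as:2} holds and that $S$ blows up along $\bv$ at $\tau_*$. If $\log n\ge2\lambda_1(\tau_*+\varepsilon)d$ then, with probability tending to one, every token converges to $\bv$ or $-\bv$, and each of the two points receives $(\frac12+o(1))n$ tokens.
\end{enumerate}
Under the hypotheses on the weights in part 2, the threshold $\log n=2\lambda_1\tau_*d+o(d)$ is therefore sharp.
\end{theorem}

If $\lambda_1$ is simple, the symmetry $\x\mapsto-\x$ shows that in part 1 the two consensus points $\pm\bv_1$ each have a basin of volume $\frac12-o(1)$.

The proof needs three more lemmas. From now on $\y(t)=(\y_1(t),\ldots,\y_n(t))$, where the $\y_i(t)=\Phi_t(\x_i(0))$ are independent copies of the mean-field solution.

\begin{lemma}\label{lem:sample}
Let $\mathcal G_\nu$ be the set of initial conditions for which, for all $t\le n$,
\[
|\m(\y)|\le\nu,\qquad\|M(\y)-\Sigma_t\|\le\nu,\qquad\|\dot\y-f(\y)\|_n\le\nu .
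\]
For a suitable $\nu_0=C\sqrt{\log n/n}$ and all $\nu\ge\nu_0$, we have $\Prob(\mathcal G_\nu)\ge1-e^{-cn\nu^2}$.
\end{lemma}

\begin{proof}
An average of $n$ independent centered vectors of norm at most $C$ in a Hilbert space exceeds $\nu$ in norm with probability at most $2e^{-cn\nu^2}$ \cite{pinelis}. Apply this to the $\y_j$, and to the $\y_j\y_j^T$ in the Frobenius norm. Apply it also, conditionally on $\y_i$, to the numerator and denominator of $\m_i(\y)$, where the term $j=i$ contributes $O(1/n)$. All the quantities are $C$-Lipschitz in $t$. A union bound over $i$ and over a time grid of mesh $1/n$ concludes the proof.
\end{proof}

On $\mathcal G_\nu$, any state $\x$ satisfies
\begin{equation}\label{eq:eta}
\eta(\x)+\eta(\y)\le C\big(\|\Sigma_t\|+\nu+\|\x-\y\|_n\big),\qquad
\sigma(\x)^2\le2\big(\|\Sigma_t\|+\nu+\|\x-\y\|_n^2\big).
\end{equation}
To vary the mean of the initial condition, let $\Psi_{\ba}$ be the time-one map of $\dot\x_i=P_{\x_i}\ba$, $i=1,\ldots,n$.

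\begin{lemma}\label{lem:shift}
The Jacobian determinant $J_{\ba}$ of $\Psi_{\ba}$ satisfies $|\log J_{\ba}(\x)|\le nd\,(|\ba\cdot\m|+|\ba|^2)$. If $|\ba|+\|M(\x)\|=o(1)$, the derivative of $\Psi_{\ba}(\x)$ with respect to $\ba$ in a direction $\z$ equals $(\z,\ldots,\z)$, up to $o(|\z|)$ in $\|\cdot\|_n$.
\end{lemma}

\begin{proof}
The divergence of the generating field is $-n(d-1)\,\ba\cdot\m$, and each token moves by at most $|\ba|$. This gives the first claim. The derivative in the second claim has components $\z-(\x_i\cdot\z)\x_i+O(|\ba||\z|)$.
\end{proof}

The last lemma captures all the tokens of a nearly polarized state, including those that are far from $\pm\bv$.

\begin{lemma}\label{lem:trap}
Let Assumption~\ref{as:2} hold, and let $\delta>0$ be sufficiently small in terms of $L$. Apart from a null set of initial conditions, every trajectory that meets $\{\bv^TM\bv\ge1-\delta,\ |\m|\le\delta\}$ converges to a state with all $\x_i=\pm\bv$ and $|\m|\le C\sqrt\delta$.
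\end{lemma}

\begin{proof}
Start in the given set. Choose signs $\varsigma_i$ with $\varsigma_i\x_i\cdot\bv\ge0$, and let $\x^*=(\varsigma_i\bv)_i$, which is an equilibrium. Initially $\|\x-\x^*\|_n\le\sqrt{2\delta}$, and $|\av\varsigma_i|\le3\sqrt\delta$. Put $\rho=\delta^{1/4}$, and work in the product of the unit balls with $\|\x-\x^*\|_n\le\rho$. We choose a small $\kappa=\kappa(L)$ first and $\delta$ afterwards.

\emph{Step 1: the Jacobian.} Let $Z(\z)=\av e^{\z^TB\x_j}$ and $\m(\z)=\av e^{\z^TB\x_j}\x_j/Z(\z)$. These functions and their $\z$-derivatives agree, up to $O(\rho)$, with those of $\cosh(\z^TB\bv)$ and $\tanh(\z^TB\bv)\bv$. Thus
\[
f_i(\x)=F(\x_i)+O(\rho),\qquad F(\z)=\lambda\tanh(\z^TB\bv)P_{\z}\bv .
\]
The dependence of $f_i$ on the keys and values contributes $\av_jT_{ij}\e_j$ to $Df(\x)\e$, where
\[
T_{ij}=\frac{e^{\x_i^TB\x_j}}{Z(\x_i)}\,P_{\x_i}V\big(I+(\x_j-\m_i)\x_i^TB\big).
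\]
Since $P_{\bv}V\bv=0$, this matrix differs from $(1+\varsigma_i\varsigma_j\tanh b)P_{\bv}V$ by at most $C(\rho+|\x_i-\x_i^*|+|\x_j-\x_j^*|)$. By the Cauchy--Schwarz inequality, in operator norm,
\begin{equation}\label{eq:jac}
Df(\x)=\diag\big(DF(\x_i)\big)+A^*\otimes P_{\bv}V+O(\rho),\qquad A^*_{ij}=\frac{1+\varsigma_i\varsigma_j\tanh b}n .
\end{equation}
The symmetric matrix $A^*$ has its spectrum within $O(\rho)$ of $\{0,1,\tanh b\}$. Also $DF(\pm\bv)=-\lambda\tanh(b)(I+\bv\bv^T)$. Assumption~\ref{as:2} therefore gives
\begin{equation}\label{eq:contract}
\langle\e,Df(\x)\e\rangle_n\le-c\|\e\|_n^2
\end{equation}
whenever $\e$ is supported on tokens within distance $\kappa$ of $\pm\bv$.

\emph{Step 2: trapping.} For $\rho$ small compared with $\kappa$, a token within $\kappa$ of $\pm\bv$ stays there. The set $I$ of tokens that start in these two caps omits a fraction at most $2\delta/\kappa^2$. Let $\e_I$ be the restriction of $\x-\x^*$ to $I$. Integrating \eqref{eq:contract} along the segment from $\x^*$ to $\x$ gives
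\[
\ddt\|\e_I\|_n\le-c\|\e_I\|_n+C\sqrt\delta/\kappa .
\]
Hence $\|\x-\x^*\|_n\le C\sqrt\delta/\kappa<\rho$ for all time.

For a single token, put $\xi=\x_i\cdot\bv$ and $\alpha=\sgn(b)\,\x_i^TB\bv$. Then
\[
\dot\alpha=|\lambda|\tanh(\alpha)(|b|-\xi\alpha)+O(\rho),\qquad
\dot\xi=|\lambda|\tanh(\alpha)(1-\xi^2)+O(\rho).
\]
The region $\alpha\ge\kappa$ is forward invariant and stays at distance at least $c$ from $-\bv$. In it, $\xi$ increases at a definite rate until the token enters the cap around $\bv$. The region $\alpha\le-\kappa$ is symmetric.

So every token eventually stays in a cap, except for a set $I_0$, disjoint from $I$, of tokens with $|\alpha|\le\kappa$ forever. If $I_0$ is empty, \eqref{eq:contract} gives convergence to the equilibrium formed by the centers of the caps, and this equilibrium has $|\m|\le C\sqrt\delta$.

\emph{Step 3: $I_0$ is almost surely empty.} Fix the signs, a nonempty $I_0$ of relative size at most $2\delta/\kappa^2$, and a cap for each remaining token. Let $\mathcal N$ be the closed set of states whose forward orbit obeys these constraints and stays within $\rho$ of $\x^*$. For the difference $\e$ of two distinct orbits in $\mathcal N$, set
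\[
a^2=\frac1n\sum_{i\in I_0}(\e_i^TB\bv)^2 .
\]
When $|\z^TB\bv|\le\kappa$ we have $DF(\z)=\lambda(P_{\z}\bv)(B\bv)^T+O(\kappa)$ and $(B\bv)^TP_{\z}\bv=b+O(\kappa)$. The rows of $A^*$ indexed by $I_0$ form a matrix of norm $O(\rho)$, and so do the columns. Hence \eqref{eq:jac} and \eqref{eq:contract} yield
\[
\dot a\ge\lambda b\,a-C\kappa\|\e\|_n,\qquad\ddt\|\e\|_n\le Ca+C\kappa\|\e\|_n ,
\]
with $C$ independent of $\kappa$. For small $\kappa$, the cone $a\ge\sqrt\kappa\|\e\|_n$ is forward invariant and $a$ grows exponentially in it. As $a$ is bounded, no difference of two distinct points of $\mathcal N$ lies in this cone.

At each point of $\mathcal N$, the interior of the cone contains the tangent vector that moves a single $i\in I_0$ along $P_{\x_i}B\bv$. So $\mathcal N$ has no Lebesgue density point and is null. Its preimages at integer times, over the finitely many choices made above, form a null set.
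\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Put $\ell=\log n$ and $\nu=\nu_0$. For a small constant $\varepsilon'\in(0,1)$ define
\[
r=\frac{\lambda_1}{1+\varepsilon'+2(\log d)/\ell}\ge\frac{\lambda_1}4,\qquad T=\frac{(1+\varepsilon')\ell}{2r}.
\]
Choose $\varepsilon'$ so that $T\le\tau d$ for large $d$. Then $\|\Sigma_t\|=O(1/d)$ on $[0,T]$. On $\mathcal G_\nu$, Lemma~\ref{lem:basic} shows that $\e=\x-\y$ satisfies
\begin{equation}\label{eq:two}
|\dot{\eb}-V\eb|\le C\eta\|\e\|_n+\nu,\qquad\ddt\|\e\|_n\le L|\eb|+C\eta\|\e\|_n+\nu .
\end{equation}
The difference of two solutions of \eqref{eq:sa} satisfies the same inequalities with $\nu=0$.

\emph{Step 1: persistence of growth.} Let $C_0=10L^2$. Suppose that on some interval $\omega=\eta+\nu/|\eb|$ is $o(1)$ both uniformly and in $L^2(\mathrm dt)$. Suppose that at its left endpoint $\|\e\|_n\le C_0|\eb|$ and $q(\eb)\ge q_0-o(1)$, where $q_0\ge\lambda_1/4$. Then throughout the interval
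\begin{equation}\label{eq:persist}
\|\e\|_n\le C_0|\eb|,\qquad q(\eb)\ge q_0-o(1),\qquad\ddt\log|\eb|\ge q_0-o(1).
\end{equation}
Indeed, while the first inequality holds, Lemma~\ref{lem:ray} gives the other two. When the first is an equality, $\ddt\log\|\e\|_n\le1/(10L)+o(1)$, which is less than $\ddt\log|\eb|$.

\emph{Step 2: a mean that starts growing leads to consensus.} Let $\varphi(t)=\nu\ell e^{rt}$, and define $T_1$ by $\varphi(T_1)=n^{-1/4}$. Then $T_1=(1+o(1))\ell/(4r)<T$. Call an initial condition \emph{slow} if it belongs to $\mathcal G_\nu$ and $|\eb|<\varphi$ on $[0,T_1]$.

Up to time $T_1$, as long as $|\eb|\le\varphi$, we have $\|\e\|_n\le C_0\varphi$. This is because $\e(0)=0$ and, at a time of equality, \eqref{eq:eta} and \eqref{eq:two} give $\ddt\|\e\|_n\le(L+o(1))\varphi<C_0\dot\varphi$.

Take an initial condition in $\mathcal G_\nu$ that is not slow. When $|\eb|$ first equals $\varphi$, its logarithmic derivative is at least $r$. By \eqref{eq:two}, $q(\eb)\ge r-o(1)$ at that time. Consider the subsequent interval on which $t\le T$, $|\eb|\le d^{-1/5}$, $\|\e\|_n\le2C_0|\eb|$ and $\ddt\log|\eb|\ge\lambda_1/5$. There
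\[
\omega=O\big(1/d+|\eb|+\nu/|\eb|\big)=o(1),\qquad\int\omega^2\,\mathrm dt=O\big(T/d^2+d^{-2/5}+\ell^{-2}\big)=o(1).
\]
So \eqref{eq:persist} holds with $q_0=r$, and the last two conditions persist. Moreover $|\eb(t)|\ge\nu e^{(r-o(1))t}$, which exceeds $1$ at $t=T$. Hence $|\eb|$ reaches $d^{-1/5}$ before $T$.

At that time $\m=\eb+O(\nu)$, where $\nu=o(d^{-2/5})$ because $n\ge d$. Thus $q(\m)\ge1/(5L)$, and $\sigma^2=O(d^{-2/5})=o(|\m|)$ by \eqref{eq:eta}. Theorem~\ref{thm:oja} applies.

\emph{Step 3: slow initial conditions are rare.} Fix an integer $k$. Let $s=(nd)^{-1/2}/\ell$ and $\ba_j=js\bv_1$ for $j=1,\ldots,k$. Suppose that $\Psi_{\ba_j}(\x)$ is slow for two values of $j$, and now let $\e$ be the difference of the two solutions. On $[0,T_1]$ we have $\eta=O(1/d+n^{-1/4})$, so $\int\eta^2\,\mathrm dt=o(1)$.

By Lemma~\ref{lem:shift}, Step 1 applies from time $0$, with $q_0=\lambda_1$ and with $\nu$ replaced by $0$. It gives
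\[
|\eb(T_1)|\ge\tfrac12s\,e^{(\lambda_1-o(1))T_1}=n^{-1/4+\varepsilon'/4-o(1)} .
\]
This is impossible, because both solutions have $|\m(T_1)|\le n^{-1/4}+\nu$. The $k$ events that $\Psi_{\ba_j}(\x)$ is slow are therefore disjoint.

Since $\E(\m\cdot\bv_1)^2=1/(nd)$ at time $0$, Lemma~\ref{lem:shift} gives $J_{\ba_j}\to1$ in probability. As $\E J_{\ba_j}=1$, the convergence also holds in $L^1$. Each of the $k$ events thus has probability $\Prob(\text{slow})+o(1)$, and $\limsup\Prob(\text{slow})\le1/k$. Since $k$ is arbitrary, $\Prob(\mathcal B)\to1$. The particular case follows from Proposition~\ref{prop:ric}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply Lemma~\ref{lem:polar} with a small $\delta$. Work on $\mathcal G_{\nu_0}$, with $\e=\x-\y$. On $[0,t_0]$, as long as $\|\e\|_n\le1/d$, \eqref{eq:energy} and \eqref{eq:eta} give
\[
\ddt\|\e\|_n\le(\lambda_1+o(1))\|\e\|_n+\nu_0 .
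\]
On $[t_0,t_2]$ we use $\ddt\|\e\|_n\le C\|\e\|_n+\nu_0$. Therefore
\[
\max_{t\le t_2}\|\e\|_n\le\nu_0t_2\exp\big(\lambda_1\tau_*d+C\delta d+o(d)\big)\le\exp\big(-\lambda_1\varepsilon d+C\delta d+o(d)\big).
\]
For small $\delta$ this is exponentially small, which also justifies the condition $\|\e\|_n\le1/d$. At time $t_2$ we have $\bv^TM\bv\ge1-2\delta$ and $|\m|=o(1)$. Lemma~\ref{lem:trap} concludes the proof, since $\delta$ can be arbitrarily small.
\end{proof}

\subsection{Volume of the basins}

Below the threshold, the stable bipartite equilibria still have basins of positive volume. The next theorem measures them. Its upper bound covers every behavior other than principal consensus, including clustering equilibria and any attractor that is not an equilibrium.

\begin{theorem}\label{thm:volume}
Suppose that every positive eigenvalue of $V$ is at least $1/L$, and let $\tr V_+$ be the sum of these eigenvalues. Suppose that $\log d=o(\log n)$ and $\log n=o(d)$. For every regular $\tau$,
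\[
\log\big(1-\Prob(\mathcal B)\big)\le-\tau d\,\tr V_++o(d^2).
\]
If Assumption~\ref{as:2} holds and $S$ blows up along $\bv$ at $\tau_*$, then
\[
\log\big(1-\Prob(\mathcal B)\big)=-\tau_*d\,\tr V_++o(d^2),
\]
and the union of the basins of the bipartite equilibria along $\bv$ satisfies the same formula.
\end{theorem}

The leading term is of order $d^2$ when a positive fraction of the eigenvalues are positive. It does not depend on $n$.

Let $U$ be the span of the eigenvectors with positive eigenvalues. For a perturbation $\e$, let $\bu$ be the projection of $\eb$ on $U$, and set
\[
Y=\|\e\|_n^2-|\bu|^2+(C_2\nu)^2,\qquad\mathcal C=\{|\bu|^2\ge Y\},
\]
where $C_2=C_2(L)$ is large. We use this with $\e=\x-\y$, where $\x$ is any solution of \eqref{eq:sa} and $\y$ satisfies the bounds of Lemma~\ref{lem:sample}. We also use it with $\nu=0$, for differences of solutions and for solutions of the variational equation.

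\begin{lemma}\label{lem:cone}
While $\eta\le c$, the following statements hold.
\begin{enumerate}
\item In $\mathcal C$, both $\ddt|\bu|^2$ and $\ddt(|\bu|^2-Y)$ are at least $|\bu|^2/L$, and $\dot Y\le C(\eta|\bu|^2+\nu|\bu|)$.
\item Until $\e$ enters $\mathcal C$, we have $\|\e(t)\|_n\le C(\sqrt{Y(0)}+\nu t)\exp(C\int_0^t\eta)$.
\item Let $\Theta_t(\ba)$ be the projection on $U$ of the mean at time $t$ of the solution starting at $\Psi_{\ba}(\x)$, for $\ba\in U$. If $|\ba|+\|M(\x)\|=o(1)$, then
\[
\log\det D\Theta_t(\ba)=t\,\tr V_++O\Big(d+d\int_0^t\eta\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E=C(\eta\|\e\|_n^2+\nu\|\e\|_n)$. Since $\eb^TV\eb\le\bu^TV\bu$, Lemma~\ref{lem:basic} gives
\[
\dot Y\le\mathcal E,\qquad\ddt|\bu|^2\ge2|\bu|^2/L-\mathcal E .
\]
In $\mathcal C$ we have $\|\e\|_n^2\le2|\bu|^2$ and $\nu\le|\bu|/C_2$, so $\mathcal E\le|\bu|^2/(2L)$. This proves item 1. Outside $\mathcal C$ we have $\|\e\|_n^2\le2Y$, so $\ddt\sqrt Y\le C\eta\sqrt Y+C\nu$. This proves item 2.

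By Lemma~\ref{lem:shift}, the tangent vectors obtained by varying $\ba$ in $U$ start in $\mathcal C$, and $D\Theta_0=I+o(1)$. They remain in $\mathcal C$ by item 1. Then \eqref{eq:mean} gives $\ddt D\Theta_t=(V|_U+O(\eta))D\Theta_t$, and item 3 is Liouville's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
In both parts of the proof $\nu$ is smaller than every power of $1/d$. We consider times $O(d)$ over which $\|\Sigma_t\|$ is small and $\int\|\Sigma_t\|\,\mathrm dt=O(\log d)$, and we have $\sqrt{Y(0)}=O(\nu)$. Apply item 2 of Lemma~\ref{lem:cone} and \eqref{eq:eta} on the interval where $\|\x-\y\|_n\le1/d$. This shows that
\begin{equation}\label{eq:close}
\|\x-\y\|_n\le d^{O(1)}\nu=o(1/d)\qquad\text{until $\x-\y$ enters $\mathcal C$.}
\end{equation}

\emph{Upper bound.} Take $\nu=d^2/\sqrt n$. The complement of $\mathcal G_\nu$ has volume at most $e^{-cd^4}$, which is negligible. Let $T=\tau d-L\log n$.

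Suppose that an initial condition lies in $\mathcal G_\nu$ and that $\x-\y$ enters $\mathcal C$ by time $T$. By item 1, $|\bu|$ then grows exponentially and reaches $d^{-1/5}$ by time $\tau d$. At that moment $Y=o(d^{-2/5})$. So $\m=\bu+o(|\bu|)$ and $\sigma^2=O(d^{-2/5})$, and Theorem~\ref{thm:oja} applies. By \eqref{eq:close}, almost every point of $\mathcal G_\nu\setminus\mathcal B$ therefore belongs to
\[
\mathcal Z=\{\x(0):\ \eta(\x(t))\le d^{-1/2}\text{ for all }t\le T\}.
\]

Let $\mathcal D$ be the ball of radius $1/n$ in $U$. For a fixed $\x$, let $\mathcal A=\{\ba\in\mathcal D:\Psi_{\ba}(\x)\in\mathcal Z\}$. By Lemma~\ref{lem:shift}, the difference of the solutions attached to two distinct points of $\mathcal A$ starts in $\mathcal C$, with $\nu=0$ and $\bu\ne0$. Item 1 then shows that $\Theta_T$ is injective on $\mathcal A$. Its image lies in the unit ball of $U$. By item 3 and the change of variables formula,
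\[
\frac{\operatorname{vol}\mathcal A}{\operatorname{vol}\mathcal D}\le n^d\exp\big(-T\tr V_++o(d^2)\big)=\exp\big(-\tau d\tr V_++o(d^2)\big).
\]
For $\ba\in\mathcal D$, Lemma~\ref{lem:shift} gives $\Prob(\mathcal Z)\le e^{2d}\,\Prob(\Psi_{\ba}(\x)\in\mathcal Z)$. Averaging over $\ba$ and using Fubini's theorem proves the upper bound. In the case of blow-up, apply it with $\tau=\max\{\tau_*-\varepsilon,0\}$ for every $\varepsilon>0$.

\emph{Lower bound.} Take $\nu=\nu_0$ and apply Lemma~\ref{lem:polar} with a small $\delta$. Fix $\x\in\mathcal G_\nu$, with its reference trajectory $\y(t)$. Now let $\mathcal D$ be the closed ball of radius $2C_2\nu$ in $U$. For $\ba\in\mathcal D$, let $\e_{\ba}$ be the solution starting at $\Psi_{\ba}(\x)$ minus $\y$. Stop it when it first lies in $\mathcal C$, or at $t_1$ if this comes earlier.

By \eqref{eq:eta} and \eqref{eq:close}, $\eta\le C\delta$ up to the stopping time. By item 1 the boundary of $\mathcal C$ is crossed transversally. The stopped value $\bu_{\ba}$ of $\bu$ is therefore continuous in $\ba$. On $\partial\mathcal D$ the stopping time is $0$ and $\bu_{\ba}=\ba+o(|\ba|)$, by Lemma~\ref{lem:shift}.

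By Brouwer degree, the map $\ba\mapsto\bu_{\ba}$ covers the open ball of radius $C_2\nu$. Let $\mathcal A$ be the preimage of this ball. Since $|\bu|\ge C_2\nu$ in $\mathcal C$, the points of $\mathcal A$ are not stopped before $t_1$. On $\mathcal A$ the map thus differs from $\Theta_{t_1}$ by a constant, and item 3 gives
\[
\frac{\operatorname{vol}\mathcal A}{\operatorname{vol}\mathcal D}\ge2^{-d}\exp\big(-t_1\tr V_+-O(d\log d)\big).
\]
For $\ba\in\mathcal A$, \eqref{eq:close} and $t_2-t_1=O(1)$ give $\|\e_{\ba}(t_2)\|_n=o(1)$. The solution therefore meets the set of Lemma~\ref{lem:trap}, with $2\delta$ in place of $\delta$.

On $\mathcal G_\nu$ we have $|\log J_{\ba}|=O(nd\nu^2)=O(d\log n)=o(d^2)$. Average over $\ba\in\mathcal D$ and $\x\in\mathcal G_\nu$. The bipartite basins then have total volume at least $\exp(-(\tau_*+\delta)d\tr V_+-o(d^2))$. Since $\delta$ is arbitrary, the proof is complete.
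\end{proof}

\section{Examples}

The following examples are consequences of the theorems and involve no simulation.

\begin{example}
Let $Q=K=I$ and $V=\diag(2,1,\ldots,1)$. Assumption~\ref{as:2} holds because $2\tanh1>1$, and \eqref{eq:tau} gives $\tau_*\to\frac12\log2$. With probability tending to one, the tokens reach consensus at $\pm\bv_1$ if $d\le n\le(4-\varepsilon)^d$, and they split between $\bv_1$ and $-\bv_1$ if $n\ge(4+\varepsilon)^d$.

By \eqref{eq:contract}, every nearly balanced sign pattern is a stable equilibrium, so there are $(1-o(1))2^n$ stable bipartite equilibria on both sides of the threshold. For $\log d\ll\log n\ll d$, their basins have total volume $2^{-d^2/2+o(d^2)}$. Local stability thus gives no indication of the transition.
\end{example}

\begin{example}
Let $B=V=\diag(1,0,\ldots,0,-2)$. Assumption~\ref{as:2} holds with $p=d$, and $\tau_*\to1/8$. For $d\le n\le e^{(1/4-\varepsilon)d}$ the tokens reach consensus at $\pm\bv_1$. For $n\ge e^{(1/4+\varepsilon)d}$ they split between $\bv_d$ and $-\bv_d$. Each of the two extreme eigenvectors seen in the simulations of \cite{altafini} is selected here, by the same weights at different context lengths.
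\end{example}

\begin{example}
Let $Q$, $K$ and $X$ have independent $N(0,1/d)$ entries, and let $V=(X+X^T)/\sqrt2$. With probability tending to one, Assumption~\ref{as:1} holds with $L=5$ and $\lambda_1$ is simple. The spectral gap tends to zero, and $|\lambda_d|>\lambda_1$ with probability $1/2$. Nevertheless, Theorem~\ref{thm:main} gives consensus at $\pm\bv_1$ for $d\le n\le e^{cd}$.
\end{example}

\section{Extensions of the model}

We close by discussing the scope of the hypotheses.
\begin{itemize}
\item \emph{Other initial distributions.} Theorem~\ref{thm:oja} is deterministic. The upper bound of Theorem~\ref{thm:volume} gives consensus for any joint law of the tokens whose density with respect to $\Prob$ is at most $\exp(\tau d\tr V_+-\varepsilon d^2)$. Such tokens may be dependent.

\item \emph{Bounded weights.} The proofs use the bound on $\|B\|$ and do not cover query--key norms that grow with $d$. In \eqref{eq:tau}, multiplying $B$ by $\beta$ divides the critical value of $\log n$ by $\beta$. This suggests a transition at much shorter contexts for large weights, which we have not proved.

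\item \emph{Other kinds of blow-up.} Part 1 of Theorem~\ref{thm:main} does not require Assumption~\ref{as:2}. We do not identify the limit above the threshold when the covariance grows in other directions, or when the balanced bipartite equilibrium is unstable.

\item \emph{Other architectures.} Nonsymmetric value matrices, multiple heads, causal masks and feedforward layers are not treated.
\end{itemize}

\section{Conclusion}

In high dimension, and for bounded weights, the attractor selected by self-attention from random tokens depends on the context length. Up to an exponential number of tokens, the limit is that of the multiagent Oja flow, whatever the query and key matrices. For the weights covered by Proposition~\ref{prop:ric}, bipartite consensus takes over at a sharp threshold. The blow-up time of \eqref{eq:ric} determines this threshold and, in the setting of Theorem~\ref{thm:volume}, the volume of the competing basins below it.

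\end{document}
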